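# Resolvent Curves of Generalized Mixed Equilibrium Problems and Proximal Curves of Convex Functions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We ask whether the curve $r\mapsto T_r^{(\Theta,\varphi)}(x-r\Psi x)$ of a generalized mixed equilibrium problem can be told apart from the proximal curve of a convex function. We prove that, on every bounded range of $r$, each resolvent curve of a maximal monotone operator in a real Hilbert space is a proximal curve after an increasing change of parameter. If the operator has a zero, this holds on $(0,\infty)$ exactly when the curve, apart from its limit $x^*$, avoids the sphere with diameter $[x,x^*]$. The distortion of the parameter needed on $[a,b]$ is at most exponential in $b/a$, and this order is attained. For operators with a zero, we also characterize the arcs traced by maximal monotone operators, by subdifferentials, and by inverse-strongly monotone mappings. In particular, every Browder curve of a nonexpansive mapping with a fixed point is a reparametrized Browder curve of a proximal mapping. The convex function must in general depend on the starting point.

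## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the fixed point set of a mapping $S$, and $\operatorname{Conv}(H)$ for the proper lower semicontinuous convex functions on $H$. The proximal mapping of $g\in\operatorname{Conv}(H)$ is

$$\operatorname{prox}_{g}x=\operatorname*{argmin}_{y\in H}\Big\{g(y)+\tfrac12\|y-x\|^2\Big\}.\tag{1.1}$$

Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R\cup\{+\infty\}$, and $\Psi:C\to H$, the generalized mixed equilibrium problem asks for $z\in\operatorname{dom}\varphi$ with

$$\Theta(z,y)+\langle\Psi z,y-z\rangle+\varphi(y)-\varphi(z)\ge0,\quad\forall y\in C.\tag{1.2}$$

For $\Psi=0$, its solution set is written $\operatorname{MEP}(\Theta,\varphi)$. Under the assumptions recalled in Section 2, each $x\in H$ and $r>0$ determine a unique point $z=T_r^{(\Theta,\varphi)}x$ with

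$$\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{1.3}$$

We use the following terms.

(d1) For a maximal monotone operator $Q:H\to2^H$, put $J_r^Q=(I+rQ)^{-1}$. The *resolvent curve* of $Q$ from $x$ is $r\mapsto J_r^Qx$, $r>0$. The closure of its image is its *trace* $\Gamma_x(Q)$.

(d2) A mapping $\Psi$ is *$\xi$-inverse-strongly monotone*, where $\xi>0$, if $\langle\Psi y-\Psi z,y-z\rangle\ge\xi\|\Psi y-\Psi z\|^2$ on its domain.

(d3) A mapping $B$ is *$\mu$-strongly monotone*, where $\mu>0$, if $\langle By-Bz,y-z\rangle\ge\mu\|y-z\|^2$ on its domain.

*Special Examples*

(1) For $x\in C$, the curve $r\mapsto T_r^{(\Theta,\varphi)}(x-r\Psi x)$ is a resolvent curve from $x$; see Remark 2.4.

(2) For $Q=\partial g$, we obtain the *proximal curve* $r\mapsto\operatorname{prox}_{rg}x$, also called the Tikhonov path of $g$.

(3) Let $S:C\to C$ be nonexpansive and let $x\in C$. The *Browder curve* is defined by

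$$x_\epsilon=\epsilon x+(1-\epsilon)Sx_\epsilon,\quad0<\epsilon<1.\tag{1.4}$$

It is the resolvent curve of the $\frac12$-inverse-strongly monotone mapping $I-SP_C$, with $r=(1-\epsilon)/\epsilon$.

Browder [1] proved that (1.4) converges to $P_{F(S)}x$ as $\epsilon\to0$ when fixed points exist. Halpern [2] gave a proof based on the growth of $\|x_\epsilon-x\|$. More general approximating curves were studied by Combettes and Hirstoaga [3].

For the resolvent of a bifunction, S. Takahashi and W. Takahashi [4] obtained the estimate

$$\|T_sx-T_rx\|^2\le\frac{s-r}{s}\langle T_sx-T_rx,T_sx-x\rangle.\tag{1.5}$$

In their study of a viscosity hybrid steepest descent method, Chantarangsi et al. [5, Lemma 3.1] showed that (1.5) is unchanged when the convex term $\varphi$ is added. So this estimate does not register how a problem is divided between $\Theta$ and $\varphi$. This suggests asking whether the curve itself does: *could the same curve have come from a convex function alone?*

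The closest results known to us are the following. Afriat's theorem [6] decides when finitely many prescribed vectors can be rescaled into subgradients of one convex function. It answers our question for finitely many values of $r$, but gives no control of the scaling factors when these values accumulate. Torralba [7] and Bolte and Pauwels [8] constructed particular proximal curves of infinite length by interpolating nested convex sets. For the different problem of gradient flows, Durand-Cartagena and Lemenant [9] showed that a $C^{1,1/2}$ curve in $\mathbb R^n$ is an orbit of a $C^1$ convex function exactly when it is strongly self-contracted. Resolvent curves need not have such smoothness.

In this paper, we answer the question without any regularity assumption. Up to a change of parameter, the answer is positive on bounded ranges of $r$. If a solution exists, there is exactly one obstruction at $r=\infty$ (Theorem 3.5). We determine the order of the worst-case change of parameter (Theorem 3.6). For operators with a zero, we then characterize the traces of three classes of operators (Theorem 3.7); we know of no earlier characterization for any of them. On compact parameter intervals, the positive answer extends to Lipschitz continuous strongly monotone regularizers (Theorem 3.8).

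As in [6, 9], we rescale prescribed vectors by a rapidly decreasing factor. The new point is that (1.5) gives an $L^2$ bound on the speed of the curve, and the Hardy–Littlewood maximal theorem turns this bound into an admissible factor.

## 2. Preliminaries

A dot denotes differentiation in the parameter. An absolutely continuous $H$-valued curve is differentiable almost everywhere and is the integral of its derivative. The class $W^{1,2}_{\rm loc}$ consists of the locally absolutely continuous curves with locally square integrable derivative. We use the conventions $0\cdot\infty=0$ and $\sup\emptyset=0$.

**Lemma 2.1** (see [10, Chapters 20, 21, and 23]). *The following statements hold.*

(m1) *A monotone operator $Q$ is maximal if and only if $I+Q$ is onto. In that case its graph is closed. Every monotone operator has a maximal monotone extension.*

(m2) *Inverse-strongly monotone mappings on $H$ and subdifferentials of functions $g\in\operatorname{Conv}(H)$ are maximal monotone. Moreover, $J_r^{\partial g}=\operatorname{prox}_{rg}$, and $I-\operatorname{prox}_g$ is $1$-inverse-strongly monotone with zero set $\operatorname{argmin}g$.*

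(m3) *If $Q$ is maximal monotone and $Q^{-1}0\neq\emptyset$, then $Q^{-1}0$ is closed and convex, and $J_r^Qx\to P_{Q^{-1}0}x$ strongly as $r\to\infty$.*

**Lemma 2.2** (see [11], which has a better constant). *Let $\pi$ be a finite nonatomic Borel measure on $\mathbb R$. Let $Mh(t)$ be the supremum of $\pi(J)^{-1}\int_J|h|\,d\pi$ over the intervals $J\ni t$ with $\pi(J)>0$. Then $\|Mh\|_{L^2(\pi)}\le4\|h\|_{L^2(\pi)}$.*

For equilibrium problems we adopt the hypotheses of [5], which we group as follows.

(H) The bifunction satisfies $\Theta(y,y)=0$ and $\Theta(y,z)+\Theta(z,y)\le0$ on $C$. It is weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. The function $\varphi$ is proper, convex, and lower semicontinuous.

(B) Either $C$ is bounded or, for all $x\in H$ and $r>0$, some $y_x\in C$ satisfies $\Theta(z,y_x)+\varphi(y_x)+r^{-1}\langle y_x-z,z-x\rangle<\varphi(z)$ for all $z\in C$ outside a bounded set.

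**Lemma 2.3** (see [5, Lemma 2.9]). *Under* (H) *and* (B)*, problem* (1.3) *has exactly one solution for every $x\in H$ and $r>0$.*

*Remark 2.4.* For $z\in\operatorname{dom}\varphi$, put

$$Q_0z=\{w\in H:\Theta(z,y)+\varphi(y)-\varphi(z)\ge\langle w,y-z\rangle,\ \forall y\in C\},$$

and put $Q_0z=\emptyset$ elsewhere. If $w_1\in Q_0z_1$ and $w_2\in Q_0z_2$, then

$$\langle w_1-w_2,z_1-z_2\rangle\ge-\Theta(z_1,z_2)-\Theta(z_2,z_1)\ge0.\tag{2.1}$$

Problem (1.3) reads $x\in z+rQ_0z$. Hence $Q_0$ is maximal monotone by Lemma 2.3 and (m1), and $Q_0^{-1}0=\operatorname{MEP}(\Theta,\varphi)$. For fixed $x\in C$, we have $T_r^{(\Theta,\varphi)}(x-r\Psi x)=J_r^Qx$, where $Qz=Q_0z+\Psi x$.

## 3. Main Results

We begin with four lemmata. The first combines Rockafellar's construction of a potential [12] with the single-crossing argument of incentive theory; compare [13].

**Lemma 3.1.** *Let $z,q:J\to H$ be locally absolutely continuous on an interval $J$. Suppose that, for almost every $t\in J$,*

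$$(s-t)\langle\dot q(t),z(s)-z(t)\rangle\ge0,\quad\forall s\in J.\tag{3.1}$$

*Then some $g\in\operatorname{Conv}(H)$ satisfies $q(t)\in\partial g(z(t))$ for all $t\in J$.*

*Proof.* Let $\phi$ be a primitive of $\langle q,\dot z\rangle$, and put $g_t(y)=\phi(t)+\langle q(t),y-z(t)\rangle$. The derivative of $t\mapsto g_t(z(s))$ is $\langle\dot q(t),z(s)-z(t)\rangle$. By (3.1), this function has its maximum at $t=s$. Thus $g=\sup_tg_t$ agrees at $z(s)$ with its affine minorant $g_s$, whose slope is $q(s)$. □

A pair $(z,p)$ of locally absolutely continuous curves on $J$ will be called *ordered* if

$$(s-r)\langle p(r),z(s)-z(r)\rangle>0\quad\text{whenever }z(s)\ne z(r).$$

For such a pair, define

$$R(r,s)=\frac{\|z(s)-z(r)\|}{|\langle p(r),z(s)-z(r)\rangle|},\qquad N(r)=\sup_{s\in J}R(r,s),\tag{3.2}$$

with $R(r,s)=0$ if $z(s)=z(r)$. The function $N$ is lower semicontinuous, hence measurable.

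**Lemma 3.2.** *Let $(z,p)$ be ordered on $J\subset(0,\infty)$, and suppose that $N\|\dot p\|$ is locally integrable. Let $\log\tau$ be any primitive of $N(r)\|\dot p(r)\|+1/r$. Then some $g\in\operatorname{Conv}(H)$ satisfies*

$$0\in p(r)+\tau(r)\,\partial g(z(r)),\quad\forall r\in J.$$

*Proof.* Put $q=-p/\tau$, so that $\tau\dot q=(\dot\tau/\tau)p-\dot p$. For almost every $r$ and all $s$,

$$\operatorname{sgn}(s-r)\,\tau(r)\langle\dot q(r),z(s)-z(r)\rangle\ge\Big(\frac{\dot\tau(r)}{\tau(r)}-R(r,s)\|\dot p(r)\|\Big)|\langle p(r),z(s)-z(r)\rangle|\ge0.$$

Now apply Lemma 3.1. □

**Lemma 3.3.** *Let $z:[a,b]\to H$ and $m:[a,b]\to\mathbb R$ be absolutely continuous, with $m$ nondecreasing. Suppose that $\|\dot z\|^2\le\kappa\dot m$ almost everywhere, where $\kappa\ge0$ is integrable. Put*

$$D(r)=\sup\Big\{\frac{\|z(s)-z(r)\|}{|m(s)-m(r)|}:s\in[a,b],\ m(s)\neq m(r)\Big\}.\tag{3.3}$$

*Then $\int_a^bD\|\dot z\|\,dr\le4\int_a^b\kappa\,dr$.*

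*Proof.* Let $d\pi=\dot m\,dr$. Put $h=\|\dot z\|/\dot m$ where $\dot m>0$, and $h=0$ elsewhere. Then $h\,d\pi=\|\dot z\|\,dr$ and $\int h^2d\pi\le\int\kappa\,dr$. Since $D\le Mh$, the Cauchy–Schwarz inequality and Lemma 2.2 give

$$\int D\|\dot z\|\,dr\le\int h\,Mh\,d\pi\le4\int h^2\,d\pi\le4\int\kappa\,dr.\qquad\square$$

When two parameters $r<s$ are fixed, we write $\Delta z=z(s)-z(r)$, and similarly for other functions. We also put

$$k^-=\langle p(r),\Delta z\rangle,\qquad k^+=\langle p(s),\Delta z\rangle.$$

The next lemma restates (1.5) in the form that we need.

**Lemma 3.4.** *Let $Q$ be maximal monotone, and put $z(r)=p(r)=J_r^Q0$ and $m=\frac12\|z\|^2$. For $0<r<s$,*

$$\frac{2r}{r+s}\Delta m\le k^-\le\Delta m\le k^+,\qquad\|\Delta z\|^2\le2\,\frac{s-r}{s+r}\,\Delta m.\tag{3.4}$$

*The first inequality is an equality if $Q$ is affine with skew linear part. Moreover, $m$ is nondecreasing, $z$ is locally Lipschitz, $\|\dot z\|^2\le\dot m/r$ almost everywhere, and $(z,z)$ is ordered. For all $r,s>0$ with $z(r)\ne z(s)$,*

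$$R(r,s)\le\max\Big\{1,\frac{r+s}{2r}\Big\}\frac{\|z(s)-z(r)\|}{|m(s)-m(r)|}.\tag{3.5}$$

*Proof.* Since $-z(r)/r\in Qz(r)$, monotonicity gives $k^+\le(s/r)k^-$, with equality in the skew case. Together with the identities $k^\pm=\Delta m\pm\frac12\|\Delta z\|^2$, this yields (3.4). In particular, $\Delta m\ge0$, and $\Delta m>0$ when $\Delta z\neq0$.

Next, $\|\Delta z\|^2=k^+-k^-\le(1-r/s)k^+$, so $\|\Delta z\|\le(1-r/s)\|z(s)\|$. Thus $z$ is locally Lipschitz. Dividing the last inequality of (3.4) by $(s-r)^2$ and letting $s\downarrow r$ gives the bound on $\dot z$. The remaining assertions follow from the first chain in (3.4). □

We can now answer the question of Section 1.

**Theorem 3.5.** *Let $Q$ be maximal monotone, let $x\in H$, and put $u_r=J_r^Qx$.*

(i) *For every $b\in(0,\infty)$, there are $g\in\operatorname{Conv}(H)$ and an increasing homeomorphism $\tau$ of $J=(0,b]$ onto itself such that*

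$$u_r=\operatorname{prox}_{\tau(r)g}x,\quad\forall r\in J.\tag{3.6}$$

(ii) *Suppose that $Q^{-1}0\ne\emptyset$, and put $x^*=P_{Q^{-1}0}x$. Such $g$ and $\tau$ exist for $J=(0,\infty)$ if and only if*

$$\langle u_r-x,x^*-u_r\rangle>0\quad\text{whenever }u_r\ne x^*.\tag{3.7}$$

The inner product in (3.7) is nonnegative by monotonicity. Thus the curve always lies in the closed ball with diameter $[x,x^*]$, and (3.7) says that it can meet the boundary only at $x^*$.

*Proof.* After a translation, $x=0$. We use the notation of Lemma 3.4 and argue in three steps. In the first two, either $J=(0,b]$, or $J=(0,\infty)$ and (3.7) holds.

*Step 1.* We claim that $N\|\dot z\|$ is locally integrable on $J$.

Fix $[a,c]\subset J$, taking $c=b$ in case (i). If $z$ is constant on $(0,a]$, put $a'=a$; otherwise choose $a'\in(0,a)$ with $m(a')<m(a)$. If $z$ is constant on $J\cap[c,\infty)$, put $c'=c$; otherwise choose $c'>c$ with $m(c')>m(c)$.

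Let $r\in[a,c]$. For $s\in[a',c']$, inequality (3.5) gives $R(r,s)\le(c'/a')D(r)$, where $D$ is formed on $[a',c']$. An end of $J$ on which $z$ is constant contributes no further values of $R(r,\cdot)$. Two cases remain.

If $s<a'<a$, then (3.4) and (3.5) give

$$R(r,s)^2\le\frac{2}{m(r)-m(s)}\le\frac2{m(a)-m(a')}.$$

If $s>c'>c$, we are in case (ii). By (m3), setting $z(\infty)=x^*$ extends $z$ continuously. On the compact set $[a,c]\times[c',\infty]$, we have $z(r)\ne z(s)$. The continuous function $\langle z(r),z(s)-z(r)\rangle$ is positive there, by (3.4) for finite $s$ and by (3.7) for $s=\infty$. Hence $R$ is bounded on this set.

Thus $N\le(c'/a')D+\text{const}$ on $[a,c]$. Lemma 3.3, with $\kappa(r)=1/r$, proves the claim.

*Step 2.* We construct $g$ and $\tau$.

Apply Lemma 3.2, normalizing $\tau(b)=b$ in case (i). Since $\dot\tau/\tau\ge1/r$, the function $\tau$ is an increasing homeomorphism of $J$ onto itself. The inclusion $0\in z(r)+\tau(r)\partial g(z(r))$ is (3.6).

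*Step 3.* We claim that (3.6) on $(0,\infty)$ implies (3.7).

We have $-u_r/\tau(r)\in\partial g(u_r)$. Letting $r\to\infty$ gives $0\in\partial g(x^*)$. By (m3) for $\partial g$, the point $x^*$ is the minimizer of $g$ of least norm. Suppose that $\langle u_r,x^*-u_r\rangle\le0$. Then

$$g(x^*)\ge g(u_r)-\frac{\langle u_r,x^*-u_r\rangle}{\tau(r)}\ge g(u_r),$$

so $u_r$ also minimizes $g$. Since $m$ is nondecreasing, $\|u_r\|\le\|x^*\|$, and therefore $u_r=x^*$. □

The change of parameter cannot be omitted. The next theorem determines its worst-case size, up to the constant in the exponent.

**Theorem 3.6.** *Let $0<a<b<\infty$ and $\Lambda=b/a$. Consider representations* (3.6) *on $J=[a,b]$ with $\tau:[a,b]\to(0,\infty)$ continuous and strictly increasing.*

(i) *For every maximal monotone $Q$ and every $x$, there is a representation with*

$$\tau(b)/\tau(a)\le\exp\big(135(\Lambda-1)\big).$$

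(ii) *For every $\epsilon>0$, there are an affine monotone mapping $Q$ on $\mathbb R^2$ and a point $x$ for which every representation satisfies*

$$\tau(b)/\tau(a)\ge\exp(\Lambda-1-\epsilon).$$

*Proof.* Again we take $x=0$ and use the notation of Lemma 3.4.

*Step 1.* We prove (i).

Choose $n\ge0$ with $2^n<\Lambda\le2^{n+1}$, and put $I_i=[2^ia,2^{i+1}a]\cap[a,b]$ for $0\le i\le n$. For $r\in I_i$ and $j>i$, let $D_{ij}(r)$ be the supremum (3.3) restricted to $s\in I_j$. By (3.5),

$$N\le\frac32D+\sum_{j>i}2^{j-i+1}D_{ij}\quad\text{on }I_i.\tag{3.8}$$

Lemma 3.3 gives $\int_a^bD\|\dot z\|\,dr\le4\log\Lambda$.

To estimate $D_{ij}$, replace $z$ and $m$ by their affine interpolants on the gap between $I_i$ and $I_j$, if there is one. This does not change $D_{ij}$. Across the gap, $\|\Delta z\|^2\le2\Delta m$. So the new functions satisfy $\|\dot z\|^2\le(2/L)\dot m$ on the gap, where $L$ is its length. Lemma 3.3, applied on the convex hull of $I_i\cup I_j$, yields

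$$\int_{I_i}D_{ij}\|\dot z\|\,dr\le4(2+2\log2)\le16.$$

Also, $\sum_{0\le i<j\le n}2^{j-i+1}\le8(2^n-1)\le8(\Lambda-1)$. By (3.8), the function $\tau$ of Lemma 3.2 satisfies

$$\log\frac{\tau(b)}{\tau(a)}\le7\log\Lambda+128(\Lambda-1)\le135(\Lambda-1).$$

*Step 2.* We prove (ii).

Identify $\mathbb R^2$ with $\mathbb C$, and let $Qy=\mathrm i\lambda(y-1)$ with $\lambda>0$. Then

$$z(r)=\frac{\mathrm i\lambda r}{1+\mathrm i\lambda r},\qquad m(r)=\frac{\lambda^2r^2}{2(1+\lambda^2r^2)}.$$

Given a representation, put $G(r)=g(z(r))-g(z(b))$ and $\delta(r)=m(b)-m(r)$. For $r<s$, the subgradient inequalities and the skew case of Lemma 3.4 give

$$\frac{\Delta m}{\tau(s)}\le\frac{k^+}{\tau(s)}\le G(r)-G(s)\le\frac{k^-}{\tau(r)}=\frac{2r}{r+s}\,\frac{\Delta m}{\tau(r)}.$$

Hence $\dot G=-\dot m/\tau$, $G>0$ on $[a,b)$, and $G/\delta\to1/\tau(b)$ as $r\uparrow b$. Taking $s=b$, we also get

$$\frac{G(r)}{\delta(r)}\le\frac{2r}{(r+b)\tau(r)}.\tag{3.9}$$

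It follows that

$$-\frac{d}{dr}\log\frac G\delta=\frac{\dot m}{\tau G}-\frac{\dot m}\delta\ge\frac{b-r}{2r}\,\frac{\dot m}{\delta}=\frac{1+\lambda^2b^2}{(1+\lambda^2r^2)(b+r)}.$$

Integrating and using (3.9) at $r=a$, we obtain

$$\log\frac{\tau(b)}{\tau(a)}\ge\log\frac{a+b}{2a}+\int_a^b\frac{(1+\lambda^2b^2)\,dr}{(1+\lambda^2r^2)(b+r)}.$$

As $\lambda\to\infty$, the integrand tends uniformly to $b/r^2-1/r+1/(b+r)$, and the right side tends to $\Lambda-1$. □

We next describe the traces without reference to any operator. A *radial arc* from $x$ is a continuous map $\zeta:[d_0,d]\to H$, where $0\le d_0<d$, such that $\|\zeta(t)-x\|=t$. It is determined by its image. For $t>0$, write $\zeta(t)=x+t\nu(t)$. For $s<t$, consider the condition

$$\langle\nu(s),\zeta(t)-\zeta(s)\rangle>0,\quad\text{that is,}\quad\langle\nu(s),\nu(t)\rangle>\frac st.\tag{3.10}$$

**Theorem 3.7.** *The trace from $x$ of a maximal monotone operator with a zero is a point or the image of a radial arc. Conversely, let $\Gamma$ be the image of a radial arc $\zeta:[d_0,d]\to H$ from $x$.*

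(i) *We have $\Gamma=\Gamma_x(Q)$ for some maximal monotone $Q$ with a zero if and only if $\zeta\in W^{1,2}_{\rm loc}(d_0,d)$ and* (3.10) *holds for $d_0<s<t<d$.*

(ii) *We have $\Gamma=\Gamma_x(\partial g)$ for some $g\in\operatorname{Conv}(H)$ with a minimizer if and only if $\zeta\in W^{1,2}_{\rm loc}(d_0,d)$ and* (3.10) *holds for $d_0<s<t\le d$.*

(iii) *The following are equivalent:*

- (a) *$\Gamma=\Gamma_x(\Psi)$ for some inverse-strongly monotone $\Psi:H\to H$ with a zero;*
- (b) *$\Gamma=\Gamma_x(I-\operatorname{prox}_g)$ for some $g\in\operatorname{Conv}(H)$ with a minimizer;*
- (c) *$d_0=0$, the map $\nu$ extends to $t=0$ so as to be locally Lipschitz on $[0,d)$, and* (3.10) *holds for $0\le s<t\le d$.*

*Proof.* We take $x=0$ and divide the argument into five steps.

*Step 1.* We prove the first assertion and the necessity in (i).

Let $z(r)=J_r^Q0$. By (3.4), $\|\Delta z\|^2\le2\Delta m$, so $z$ has a limit as $r\downarrow0$. By (m3), it has a limit as $r\to\infty$. Thus the trace is $z([0,\infty])$, and $\rho=\|z\|$ is a continuous nondecreasing map of $[0,\infty]$ onto an interval $[d_0,d]$. The same inequality shows that $z=\zeta\circ\rho$ for a map $\zeta$ with $\|\zeta(t)-\zeta(s)\|^2\le|t^2-s^2|$. This proves the first assertion.

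For $t\in(d_0,d)$, let $\sigma(t)=\log\min\{r:\rho(r)=t\}$. This function is finite and increasing. For $d_0<s<t<d$, apply (3.4) at the parameters $e^{\sigma(s)}$ and $e^{\sigma(t)}$. We obtain (3.10) and

$$\|\zeta(t)-\zeta(s)\|^2\le(t^2-s^2)\tanh\frac{\sigma(t)-\sigma(s)}2\le d\,(t-s)\big(\sigma(t)-\sigma(s)\big).$$

Summing over disjoint intervals with the Cauchy–Schwarz inequality shows that $\zeta$ is locally absolutely continuous. Moreover, $\|\dot\zeta\|^2\le d\,\dot\sigma$ almost everywhere, so $\zeta\in W^{1,2}_{\rm loc}(d_0,d)$.

*Step 2.* We prove the sufficiency in (i).

For $d_0<s<t<d$, put $k^-=\langle\zeta(s),\Delta\zeta\rangle$, $k^+=\langle\zeta(t),\Delta\zeta\rangle$, and $\Delta m=(t^2-s^2)/2$. Then $k^\pm=\Delta m\pm\frac12\|\Delta\zeta\|^2>0$. We seek an increasing homeomorphism $\sigma:(d_0,d)\to\mathbb R$ with

$$\log(k^+/k^-)\le\sigma(t)-\sigma(s).\tag{3.11}$$

Let $E(s,t)=\int_s^t\|\dot\zeta(y)\|^2y^{-1}dy$. The Cauchy–Schwarz inequality gives $\|\Delta\zeta\|^2\le E(s,t)\Delta m$. If $E(s,t)\le1$, then $k^-\ge\Delta m/2$, and hence

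$$\log(k^+/k^-)\le\|\Delta\zeta\|^2/k^-\le2E(s,t).\tag{3.12}$$

Divide $(d_0,d)$ into consecutive intervals $I_n=[t_n,t_{n+1}]$, $n\in\mathbb Z$, with $E(t_n,t_{n+1})\le\frac12$. For $j\ge i+2$, let $c_{ij}$ be the maximum of the continuous function $\log(k^+/k^-)$ on $I_i\times I_j$. Put

$$c_n=1+\max\{c_{ij}:j\ge i+2,\ |i|,|j|\le|n|+1\}.$$

Let $\sigma$ be a primitive of the function that equals $2\|\dot\zeta(t)\|^2/t+c_n/(t_{n+1}-t_n)$ on $I_n$. Since $c_n\ge1$, it maps $(d_0,d)$ onto $\mathbb R$.

If $s$ and $t$ lie in the same interval or in adjacent ones, then (3.12) gives (3.11). Otherwise $s\in I_i$ and $t\in I_j$ with $j\ge i+2$, and $[s,t]$ contains $I_n$ for both $n=i+1$ and $n=j-1$. One of these two indices satisfies $|n|+1\ge\max\{|i|,|j|\}$. For that index, $\sigma(t)-\sigma(s)\ge c_n\ge c_{ij}$. This proves (3.11).

Inequality (3.11) says that the set of pairs $(\zeta(t),-e^{-\sigma(t)}\zeta(t))$ is monotone. Let $Q$ be a maximal monotone extension of it. Then $J^Q_{r}0=\zeta(t)$ for $r=e^{\sigma(t)}$, so $\Gamma_0(Q)=\Gamma$. Letting $t\uparrow d$ gives $0\in Q\zeta(d)$.

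*Step 3.* We prove (ii).

In both directions, $x^*=\zeta(d)$ by (m3). Necessity follows from (i) and from Theorem 3.5(ii) with $Q=\partial g$ and $\tau(r)=r$. For sufficiency, take the operator $Q$ of Step 2. Condition (3.10) for $t=d$ is then (3.7), so Theorem 3.5(ii) supplies $g$. Step 3 of its proof shows that $\zeta(d)$ minimizes $g$.

*Step 4.* We claim that (a) implies (c).

Let $\Psi$ be $\xi$-inverse-strongly monotone, and hence $1/\xi$-Lipschitz. Put $z(r)=J_r^\Psi0$ and $p(r)=-\Psi z(r)$. Then $z(r)=rp(r)$ and $p$ is bounded. Hence $d_0=0$, and both curves extend continuously to $r=0$. Since $\Gamma$ is not a point, $\Psi0\neq0$, so $p$ never vanishes on $[0,\infty)$.

For $0\le r<s$, we have $(s-r)p(s)=\Delta z-r\Delta p$ and $\langle\Delta p,\Delta z\rangle\le0$. Therefore

$$0<(s-r)\|p(s)\|\le(1+r/\xi)\|\Delta z\|,\qquad(s-r)\langle p(s),\Delta z\rangle\ge\|\Delta z\|^2.$$

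Using also $\langle p(r),\Delta z\rangle\ge\langle p(s),\Delta z\rangle$, we find

$$\Delta\rho\ge\Big\langle\frac{p(r)}{\|p(r)\|},\Delta z\Big\rangle\ge\frac{\|p(s)\|}{(1+r/\xi)\|p(r)\|}\,\|\Delta z\|>0.\tag{3.13}$$

So $\rho$ is a homeomorphism of $[0,\infty)$ onto $[0,d)$, and the formula $\nu(\rho(r))=p(r)/\|p(r)\|$ extends $\nu$ to $0$. On bounded ranges of $r$, the norm $\|p\|$ is bounded above and away from zero. By (3.13), $z$ is a Lipschitz function of $\rho$ there, and therefore so are $p$ and $p/\|p\|$.

Inequality (3.13) also gives (3.10) for $t<d$. For $t=d$, it follows from $\langle p(r),x^*-z(r)\rangle\ge\xi\|p(r)\|^2>0$.

*Step 5.* We claim that (c) implies (b). Since (b) implies (a) by (m2), this will finish the proof.

For $0\le s<t\le d$, we have

$$\langle\nu(s),\Delta\zeta\rangle=t-s-\frac t2\|\Delta\nu\|^2,\qquad\langle\nu(t),\Delta\zeta\rangle=t-s+\frac s2\|\Delta\nu\|^2.\tag{3.14}$$

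Fix $d'<d$. The ratio $(\|\Delta\zeta\|+\|\Delta\nu\|)/\langle\nu(s),\Delta\zeta\rangle$ is bounded for $s\le d'$. For small $t-s$, this follows from (3.14) and the local Lipschitz property. For the remaining pairs, it follows from (3.10) and compactness. Hence there is a nondecreasing function $K:[0,d)\to[1,\infty)$ with

$$\|\Delta\zeta\|+\|\Delta\nu\|\le K(s)\langle\nu(s),\Delta\zeta\rangle\le K(t)\langle\nu(t),\Delta\zeta\rangle,\quad0\le s<t<d.\tag{3.15}$$

In particular, $\|\dot\nu\|\le K$ almost everywhere.

Choose $0=t_0<t_1<\cdots\uparrow d$ with $\delta_n:=t_{n+1}-t_n\le1/(4K(t_{n+1})^2)$. Choose $\beta_n>0$ with $\beta_n\le\delta_n/(3K(t_{n+1}))$ and $\beta_{n+1}\le\beta_n/2$. Let $\beta$ be the piecewise affine function with $\beta(t_n)=\beta_n$. It decreases to $0$, and $\beta_n/(2\delta_n)\le-\dot\beta\le\beta_n/\delta_n$ on $(t_n,t_{n+1})$. Thus

$$\beta\le\frac1{3K},\qquad|\dot\beta|\le\frac1{3K},\qquad\gamma:=-\frac{\dot\beta}\beta\ge2K^2,$$

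the last two inequalities holding away from the points $t_n$. Put $q=-\beta\nu$. For $s<t<d$, we use $t-s\le\|\Delta\zeta\|$ and (3.15) to get

$$\|\Delta q\|\le\frac{t-s+\|\Delta\nu\|}{3K(s)}\le\frac13\langle\nu(s),\Delta\zeta\rangle\le\frac13\langle\nu(t),\Delta\zeta\rangle.\tag{3.16}$$

Now let $t\notin\{t_n\}$ be a point where $\nu$ is differentiable, and let $s\in[0,d)$ lie on either side of $t$. Put $k=\operatorname{sgn}(s-t)\langle\nu(t),\zeta(s)-\zeta(t)\rangle>0$. By (3.15) and (3.16),

$$\|\zeta(s)-\zeta(t)\|\le K(t)k,\qquad\|q(s)-q(t)\|\le k/3.$$

At $t$ we have $\dot q=\beta(\gamma\nu-\dot\nu)$, and so

$$\begin{aligned}\operatorname{sgn}(s-t)\langle\dot q,\zeta(s)-\zeta(t)\rangle&\ge\beta(\gamma-K^2)k\ge\tfrac12\beta\gamma k,\\ |\langle\dot q,q(s)-q(t)\rangle|&\le\tfrac13\beta(\gamma+K)k\le\tfrac12\beta\gamma k.\end{aligned}$$

Hence Lemma 3.1 applies to the pair $(\zeta-q,q)$. It gives $g\in\operatorname{Conv}(H)$ with $q(t)\in\partial g(\zeta(t)-q(t))$, that is,

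$$(I-\operatorname{prox}_g)\zeta(t)=-\beta(t)\nu(t).$$

So the resolvent curve of $I-\operatorname{prox}_g$ from $0$ passes through $\zeta(t)$ at $r=t/\beta(t)$. These values of $r$ cover $(0,\infty)$, and the trace is $\Gamma$. Letting $t\uparrow d$ shows that $\zeta(d)$ minimizes $g$. □

In the viscosity method [14] and the hybrid steepest descent method [15], the regularizing term $z-x$ is replaced by a Lipschitz continuous strongly monotone mapping $B$. Examples are $I-f$ for a contraction $f$, and the $\omega$-Lipschitz relaxed $(u,v)$-cocoercive mappings with $v>u\omega^2$ used in [5], which are $(v-u\omega^2)$-strongly monotone. Such a mapping need not be a gradient.

**Theorem 3.8.** *Let $Q$ be monotone, and let $B:C\to H$ be $\omega$-Lipschitz continuous and $\mu$-strongly monotone. Let $0<a<b<\infty$, and suppose that $z:[a,b]\to C$ satisfies $0\in Bz(r)+rQz(r)$ for all $r$. Then there are $g\in\operatorname{Conv}(H)$ and a continuous strictly increasing function $\tau>0$ such that*

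$$0\in Bz(r)+\tau(r)\,\partial g(z(r)),\quad\forall r\in[a,b].$$

*Proof.* Put $p=Bz$. For $r<s$, the two monotonicity assumptions give

$$\mu\|\Delta z\|^2\le k^+-k^-\le(s/r-1)k^-.\tag{3.17}$$

Thus $\mu\|\Delta z\|\le(s/r-1)\|p(r)\|$. Taking $r=a$ shows that $z$ and $p$ are bounded, and the same estimate then shows that they are Lipschitz. By (3.17), the pair $(z,p)$ is ordered.

If $z(r)=z(s)$, then $z$ is constant on $[r,s]$. Otherwise, at some intermediate $t$, the number $\langle p(t),z(s)-z(t)\rangle=\langle p(t),z(r)-z(t)\rangle$ would be both positive and negative.

Let $m$ be a primitive of $\langle p,\dot z\rangle$. By (3.17), $\mu\|\dot z\|^2\le\dot m/r$ almost everywhere. Put $\kappa=\|\dot z\|^2/\dot m$ where $\dot m>0$, and $\kappa=0$ elsewhere. Then $\kappa\le1/(\mu r)$. With $E(r,s)=\int_r^s\kappa$, we have

$$\Delta m-k^-=\int_r^s\langle p(t)-p(r),\dot z(t)\rangle\,dt\le\omega\Big(\int_r^s\|\dot z\|\Big)^2\le\omega E(r,s)\,\Delta m.$$

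If $E(r,s)\le1/(2\omega)$, it follows that $k^+\ge k^-\ge\Delta m/2$. On the compact set of pairs $r\le s$ with $E(r,s)\ge1/(2\omega)$, we have $z(r)\ne z(s)$, so $k^-$ and $k^+$ are bounded away from zero. Consequently $N\le2D+\text{const}$. Since $\|\dot p\|\le\omega\|\dot z\|$, Lemmas 3.3 and 3.2 give the result. □

We return to the special examples of Section 1.

**Corollary 3.9.** *Assume* (H) *and* (B)*.*

(i) *For every $\Psi:C\to H$, $x\in C$, and $b>0$, there are $g\in\operatorname{Conv}(H)$ and an increasing homeomorphism $\tau$ of $(0,b]$ with*

$$T_r^{(\Theta,\varphi)}(x-r\Psi x)=\operatorname{prox}_{\tau(r)g}x,\quad0<r\le b.$$

(ii) *If $\Psi=0$ and $\operatorname{MEP}(\Theta,\varphi)\neq\emptyset$, such a representation exists on $(0,\infty)$ if and only if* (3.7) *holds with $x^*=P_{\operatorname{MEP}(\Theta,\varphi)}x$. This is the case when $\Theta(y,z)+\Theta(z,y)<0$ for all $y\neq z$.*

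*Proof.* Combine Remark 2.4 with Theorem 3.5. For the last assertion, apply (2.1) to $(x-u_r)/r\in Q_0u_r$ and $0\in Q_0x^*$. □

**Corollary 3.10.** *Let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$, let $x\in C$, and let $x_\epsilon$ be given by* (1.4)*. There are $g\in\operatorname{Conv}(H)$ and an increasing homeomorphism $\theta$ of $(0,1)$ such that*

$$x_\epsilon=\theta(\epsilon)x+\big(1-\theta(\epsilon)\big)\operatorname{prox}_gx_\epsilon,\quad0<\epsilon<1.$$

*Proof.* If $x\in F(S)$, take $g=0$. Otherwise, apply Theorem 3.7(iii) to $\Psi=I-SP_C$. The Browder curves of $S$ and $\operatorname{prox}_g$ then have the same trace. By (3.13), along each of them the distance from $x$ is a decreasing homeomorphism of $(0,1)$ onto $(0,d)$. Matching these distances defines $\theta$. □

*Example 3.11.* The function $g$ cannot in general be chosen for two starting points at once. Let $H=\mathbb C$ and $Qy=\mathrm iy$. The resolvent curves from $\pm1$ are $\pm u_r$, where $u_r=1/(1+\mathrm ir)$. Fix $0<a<b$, and suppose that the proximal curves of one function $g$ from $1$ and from $-1$ contain $u_a,u_b$ and $-u_a,-u_b$, respectively.

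At each of these four points $y$, the set $\partial g(y)$ contains a positive multiple of $Qy$. In the cycle $u_b,u_a,-u_b,-u_a$, the argument increases from each point $y$ to the next point $y'$ by an angle in $(0,\pi)$. Hence $\langle Qy,y'-y\rangle>0$, and we reach the contradiction

$$g(u_b)<g(u_a)<g(-u_b)<g(-u_a)<g(u_b).$$

The strict inequalities persist for the strongly monotone mapping $Qy=(\epsilon+\mathrm i)y$ with small $\epsilon>0$. For $\epsilon=0$, the curve $u_r$ is a semicircle with diameter $[0,1]$, so it also shows that (3.7) can fail.

*Example 3.12.* Let $\zeta(t)=te^{\mathrm i\vartheta(t)}$ on $[0,1]$, where $|\vartheta(t)-\vartheta(s)|\le|t-s|^{1/2}$. Since $\cos y\ge1-y^2/2$, condition (3.10) holds for all $0\le s<t\le1$. For $\vartheta(t)=|t-\frac12|^\alpha$, Theorem 3.7 distinguishes three cases, always for curves from $0$ and operators with a zero:

- if $\alpha=\frac12$, the arc is not the trace of any maximal monotone operator;
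- if $\frac12<\alpha<1$, it is the trace of a proximal curve but not of a Browder curve;
- if $\alpha=1$, it is the trace of the Browder curve of a proximal mapping.

The function $\vartheta(t)=\frac13(1-t)\sin\frac1{1-t}$, with $\vartheta(1)=0$, also satisfies the Hölder condition and is locally Lipschitz on $[0,1)$. It gives an explicit arc of infinite length that is traced both by a proximal curve and by a Browder curve; compare [7, 8].

## References

[1] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[2] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[3] P. L. Combettes and S. A. Hirstoaga, "Approximating curves for nonexpansive and monotone operators," *Journal of Convex Analysis*, vol. 13, pp. 633–646, 2006.

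[4] S. Takahashi and W. Takahashi, "Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space," *Nonlinear Analysis*, vol. 69, no. 3, pp. 1025–1033, 2008.

[5] W. Chantarangsi, C. Jaiboon, and P. Kumam, "A viscosity hybrid steepest descent method for generalized mixed equilibrium problems and variational inequalities for relaxed cocoercive mapping in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2010, Article ID 390972, 39 pages, 2010.

[6] S. N. Afriat, "The construction of utility functions from expenditure data," *International Economic Review*, vol. 8, pp. 67–77, 1967.

[7] D. Torralba, *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*, Ph.D. thesis, Université Montpellier II, 1996.

[8] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

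[9] E. Durand-Cartagena and A. Lemenant, "Self-contracted curves are gradient flows of convex functions," *Proceedings of the American Mathematical Society*, vol. 147, pp. 2517–2531, 2019.

[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, Cham, 2nd edition, 2017.

[11] L. Grafakos and J. Kinnunen, "Sharp inequalities for maximal functions associated with general measures," *Proceedings of the Royal Society of Edinburgh, Section A*, vol. 128, pp. 717–723, 1998.

[12] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics*, vol. 17, pp. 497–510, 1966.

[13] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, vol. 16, pp. 191–200, 1987.

[14] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

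[15] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, Amsterdam, 2001.
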